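# A Short Proof of the Reconstruction Bound for Compressive Sensing with Sparse Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the performance bound of Yang, Liao, Chen and Carin for compressive sensing with a sparse precision matrix that is learned from the measurements. Their proof relies on (i) a series expansion of a matrix inverse, and (ii) an analysis of the graphical lasso through an integral Taylor remainder, Kronecker products and localization to a sphere. We replace both by the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Each step then reduces to a linear inequality in one unknown, and the only result quoted is a chi-square tail bound. The reconstruction bound is recovered exactly, with an explicit value for its unspecified constant, and an invalid step of the original proof is repaired.

## 1 Introduction

A signal drawn from a known Gaussian mixture model (GMM) can be reconstructed from linear measurements in closed form, and the resulting error is analyzed in [2]. Yang, Liao, Chen and Carin [1] consider the harder case in which the model has sparse precision matrices and must be learned from the same measurements. Their main result [1, Theorem 3], stated for one Gaussian component, bounds the average reconstruction error in terms of the sample size, the sparsity and the posterior uncertainty of the signals.

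Most of the work lies in bounding the error of the estimated precision matrix. For this, [1] adapts the argument of Rothman et al. [3], of which other versions appear in [4, 5, 6]. These arguments have two costs: (i) they need a second-order analysis of the log-determinant; (ii) that analysis is useful only near the true matrix, so a separate argument must rule out a distant estimate. The proof given here has neither.

First, we pair the optimality condition of the estimator with the estimation error. The entries outside the true support contribute with a favorable sign, and the identity
$$A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1} \tag{1}$$
bounds the pairing from below at every distance from the truth.

Second, we apply (1) to the reconstruction formula. This gives an inequality that can be averaged over the signals as it stands, and the main theorem follows. Section 4 credits the sources of these ideas.

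**Notations.** For a matrix $A$, we write $A'$ for the transpose, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{\max}=\max_{j,k}|A_{jk}|$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. There are $N$ signals of dimension $n\ge2$, and $r=\sqrt{(\log n)/N}$. The true covariance matrix $\Sigma_0=\Omega_0^{-1}$ has its eigenvalues in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$. The sets $S$ and $S^c$ consist of the off-diagonal positions where $\Omega_0$ is nonzero and zero, respectively, and $s=|S|$.

## 2 Reconstruction and Estimation from Linear Measurements

### 2.1 Signal reconstruction with a given precision matrix

The $i$-th signal $x_i$ has mean $\mu$ and is measured as $y_i=\Phi_ix_i+\text{noise}$, with white Gaussian noise of precision $\kappa$. Under a Gaussian model with precision matrix $\Omega$, its conditional mean is
$$\mu+(\Omega+\kappa\Phi_i'\Phi_i)^{-1}b_i,\qquad b_i=\kappa\Phi_i'(y_i-\Phi_i\mu). \tag{2}$$
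The conditional covariance under the true model is $C_i=(\Omega_0+\kappa\Phi_i'\Phi_i)^{-1}$.

### 2.2 Estimation of a sparse precision matrix

Given a symmetric empirical covariance matrix $\Sigma_{em}$, the estimator $\Omega^*=(\omega^*_{jk})$ analyzed in [1] minimizes
$$\operatorname{tr}(\Omega\Sigma_{em})-\log\det\Omega+\sum_{j,k}\eta_{jk}|\omega_{jk}|$$
over symmetric positive definite matrices. The weights satisfy $\eta_{jk}=\eta_{kj}\ge0$ and $\eta_{jj}=0$. Put $\underline\eta=\min_{S^c}\eta_{jk}$ and $\overline\eta=\max_S\eta_{jk}$, where an empty minimum is $\infty$ and an empty maximum is $0$.

Let $\Sigma^*=(\Omega^*)^{-1}$ and $Z=\Sigma^*-\Sigma_{em}$. The domain is open, and the smooth part of the objective has gradient $-Z$ at $\Omega^*$. Varying one symmetric pair of entries therefore shows that $Z_{jk}$ is a subgradient of $\eta_{jk}|\cdot|$ at $\omega^*_{jk}$, that is,
$$|Z_{jk}|\le\eta_{jk},\qquad Z_{jk}\,\omega^*_{jk}=\eta_{jk}|\omega^*_{jk}|. \tag{3}$$

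## 3 Theoretical Analysis

The theorems are numbered as in [1]. Theorem 1 passes from estimation error to reconstruction error, Theorem 2 bounds the estimation error, and Theorem 3 is the main result. All three are proved in Sections 1–3 of the Supplementary Material below. The definitions are those of [1].

**Definition 3.1** *Let $\widehat x_i$ and $\widetilde x_i$ be the reconstructions (2) with $\Omega=\Omega_0$ and $\Omega=\Omega^*$, respectively, and let $\delta_i=\widetilde x_i-\widehat x_i$.*

**Definition 3.2** *The error of the precision matrix is $\Delta=\Omega^*-\Omega_0$.*

**Definition 3.3** *Let $\Sigma_{em}=\frac1N\sum_i(\widetilde x_i\widetilde x_i'+C_i)$ and $\Sigma^0_{em}=\frac1N\sum_i\widehat x_i\widehat x_i'$. Their difference is*
$$\Sigma_{de}=\frac1N\sum_{i=1}^N\big(\widehat x_i\delta_i'+\delta_i\widehat x_i'+\delta_i\delta_i'+C_i\big). \tag{4}$$
*Put $\bar\sigma_{de}=\|\Sigma_{de}\|_{\max}$ and $R_N=\sqrt{n+s}\,(r+\bar\sigma_{de})$.*

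For probability statements, [1] centers the signals and identifies $\widehat x_i$ with the true signal, so that the $\widehat x_i$ are independent $\mathcal N(0,\Sigma_0)$ vectors. We do the same. Section 4 of the Supplementary Material gives a version without this identification.

### 3.1 Theoretical results

**Theorem 1** *For every $i$,*
$$\|\delta_i\|_2\le\|C_i\|_F\|\Delta\|_F\big(\|\widehat x_i-\mu\|_2+\|\delta_i\|_2\big). \tag{5}$$

When $\|C_i\|_F\|\Delta\|_F<1$, solving (5) for $\|\delta_i\|_2$ gives [1, Theorem 1].

Let $E=\Sigma_{em}-\Sigma_0$ and $\rho=\sqrt{n+s}\,(\|E\|_{\max}+\overline\eta)$.

**Theorem 2** *(a) If $|E_{jk}|\le\eta_{jk}$ on $S^c$ and $\rho<\tau_1$, then*
$$\|\Delta\|_F\le\frac{\rho}{\tau_1(\tau_1-\rho)}.$$

*(b) Let $c_1=\max(1,8\tau_2)$, let $c_2>0$, and put $M_0=2(c_1+c_2)/\tau_1^2$. On an event of probability at least $1-2n^{-2}$, the conditions*
$$\underline\eta\ge c_1(r+\bar\sigma_{de}),\qquad \overline\eta\le c_2(r+\bar\sigma_{de}),\qquad (c_1+c_2)R_N\le\tau_1/2 \tag{6}$$
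*imply $\|\Delta\|_F\le M_0R_N$.*

This is [1, Theorem 2] with explicit constants. The hypothesis there is written $\underline\eta,\overline\eta\asymp r+\bar\sigma_{de}$. Its proof, like that of [3], takes the constant in $\underline\eta$ large enough to dominate the off-diagonal entries of $E$, and uses $R_N=o(1)$. Conditions (6) spell out these two requirements. Section 4 of the Supplementary Material shows that the rate is false if either is omitted. The further assumption $\bar\sigma_{de}=\mathcal O(r)$ made in [1] is not needed.

Let
$$\epsilon_0=\frac1N\sum_i\|\widehat x_i-\mu\|_2,\qquad \upsilon=\frac1N\sum_i\operatorname{tr}(C_i),\qquad \xi=\max_i\|C_i\|_F,$$
and let $\delta_{\max}=\max_i\|\delta_i\|_2$ and $\widehat x_{\max}=\max_i\|\widehat x_i\|_2$.

**Theorem 3** *Suppose that the constants $\zeta$ and $M>0$ satisfy $\xi\|\Delta\|_F<\zeta$ and $(1-\zeta)/\sqrt{n+s}>M\epsilon_0(\delta_{\max}+2\widehat x_{\max})\xi$. Whenever $\|\Delta\|_F\le MR_N$,*
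$$\frac1N\sum_{i=1}^N\|\widetilde x_i-\widehat x_i\|_2\le\frac{\sqrt{(\log n)/N}+\upsilon}{(1-\zeta)/\sqrt{n+s}-M\epsilon_0(\delta_{\max}+2\widehat x_{\max})\xi}\,M\epsilon_0\xi. \tag{7}$$

Thus (7) holds with high probability for every $M$ that makes $\|\Delta\|_F\le MR_N$ hold with high probability, which is the assertion of [1, Theorem 3]. Theorem 2 shows that such constants exist: any $M\ge M_0$ will do. The event in Theorem 2 depends only on the $\widehat x_i$, and the rest of the proof is deterministic. Hence $\Sigma_{em}$ and the weights may themselves depend on $\Omega^*$, as they do at a fixed point of the algorithm of [1].

## 4 Comparison with Earlier Proofs

**The precision matrix.** The proofs in [1, 3] expand the log-determinant with an integral remainder and bound the eigenvalues of a Kronecker product. The resulting curvature term has the form
$$\frac{\|\Delta\|_F^2}{(\tau_1^{-1}+\|\Delta\|_F)^{2}}.$$
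It stays bounded as $\Delta$ grows, so it cannot by itself be played against a noise term that is linear in $\Delta$. This is why [1, 3] work on a small sphere and then invoke convexity. Likewise, [4] excludes the case $\|\Delta\|_F\ge1$ separately, [5] constructs an intermediate estimator, and [6] uses restricted strong convexity with two regimes.

In (9) below, the denominator appears to the first power only. One division then gives a linear inequality for $\|\Delta\|_F$. No Taylor expansion, Hessian or localization is needed, and the objective values are never compared.

**Related ideas.** Pairing the optimality condition with the error is a standard device [5, 6]. The closest uses are those of Soloff, Guntuboyina and Jordan [7], who bound the same pairing (the symmetrized Stein loss) for a sign-constrained estimator, and of Lyu, Kolar and Aragam [8, Lemma D.1], who compare two graphical lasso solutions with a dimension-dependent constant. Identity (1) is applied to the gradient of the log-determinant in [9]. Inequality (9) is a Frobenius-norm analogue of the gradient inequality for self-concordant functions [10, Theorem 4.1.7], and Bach [11] used self-concordance to simplify the analysis of logistic regression. What is added here is the combination of these devices into a direct proof. None of these results is invoked.

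**The reconstruction error.** For Theorem 1, the textbook perturbation argument for linear systems [12] replaces the series in [1]. The final step of Theorem 3, which bounds $\bar\sigma_{de}$ by the reconstruction error and solves for that error, is the idea of [1].

That step needs one repair. The proof in [1] uses $\|\Sigma_{de}\|_{\max}\le\operatorname{tr}(\Sigma_{de})$. However, $\Sigma_{de}$ need not be positive semidefinite, and its trace $\upsilon+\frac1N\sum_i(\|\widetilde x_i\|_2^2-\|\widehat x_i\|_2^2)$ can be negative. Bounding the entries of (4) directly gives the intended estimate.

## 5 Conclusions

The reconstruction bound of [1], together with the estimation bound on which it rests, follows from the optimality condition (3), two uses of the identity (1), and a chi-square tail bound. The argument is non-asymptotic and gives explicit constants.

---

# Supplementary Material

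## 1 Proof of Theorem 1

By (2), $\widehat x_i-\mu=C_ib_i$ and $\widetilde x_i-\mu=(C_i^{-1}+\Delta)^{-1}b_i$. Identity (1) with $A=C_i^{-1}$ and $B=C_i^{-1}+\Delta$ gives
$$\delta_i=-C_i\Delta(\widetilde x_i-\mu)=-C_i\Delta(\widehat x_i-\mu+\delta_i).$$
Taking norms yields (5). ∎

## 2 Proof of Theorem 2

**Part (a).** Let $G=\Sigma_0-\Sigma^*$. We bound $\operatorname{tr}(G\Delta)=\sum_{j,k}G_{jk}\Delta_{jk}$ from both sides.

By definition, $G=-E-Z$. On $S^c$ we have $\Delta_{jk}=\omega^*_{jk}$, so (3) gives
$$G_{jk}\Delta_{jk}=-E_{jk}\omega^*_{jk}-\eta_{jk}|\omega^*_{jk}|\le0.$$
At each of the other $n+s$ positions, $|G_{jk}|\le\|E\|_{\max}+\overline\eta$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(G\Delta)\le\rho\,\|\Delta\|_F. \tag{8}$$

By (1), we also have $G=\Sigma_0\Delta\Sigma^*$. Here $\Sigma_0\succeq\tau_1I$. The eigenvalues of $\Omega^*=\Omega_0+\Delta$ are positive and at most $\tau_1^{-1}+\|\Delta\|_F$, so $\Sigma^*\succeq(\tau_1^{-1}+\|\Delta\|_F)^{-1}I$. Since $\Delta\Sigma^*\Delta\succeq0$,
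$$\operatorname{tr}(G\Delta)=\operatorname{tr}(\Sigma_0\,\Delta\Sigma^*\Delta)\ge\tau_1\operatorname{tr}(\Delta\Sigma^*\Delta)\ge\frac{\tau_1\|\Delta\|_F^2}{\tau_1^{-1}+\|\Delta\|_F}. \tag{9}$$

Together, (8) and (9) give $\tau_1\|\Delta\|_F\le\rho\,(\tau_1^{-1}+\|\Delta\|_F)$, which rearranges to (a).

**Part (b).** The last condition in (6) can hold only if $r\le1/16$, so assume this. We use the following consequence of [13, Lemma 1]: for independent standard normal variables $g_i$, weights $a_i\in[0,1]$ and $t>0$,
$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^Na_i(g_i^2-1)\Big|>2\sqrt{t/N}+2t/N\Big)\le2e^{-t}. \tag{10}$$
Take $t=4\log n$, so that the threshold is $4r+8r^2\le8r$.

Let $F=\Sigma^0_{em}-\mathbb E\Sigma^0_{em}$. For a fixed vector $v$, the variables $v'\widehat x_i$ are independent centered Gaussians of variance at most $\tau_2\|v\|_2^2$. By (10), $|v'Fv|\le8\tau_2r\|v\|_2^2$ except with probability at most $2n^{-4}$.

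Apply this to the $n^2$ nonzero vectors $v_\pm=u_j\pm u_k$ with $j\le k$, where $u_1,\dots,u_n$ is the standard basis. We have $4F_{jk}=v_+'Fv_+-v_-'Fv_-$ and $\|v_+\|_2^2+\|v_-\|_2^2=4$. Hence $\|F\|_{\max}\le8\tau_2r$ with probability at least $1-2n^{-2}$.

On this event, $E=F+\Sigma_{de}$ satisfies $\|E\|_{\max}\le c_1(r+\bar\sigma_{de})$. Conditions (6) then give $\|E\|_{\max}\le\underline\eta$ and $\rho\le(c_1+c_2)R_N\le\tau_1/2$. By (a), $\|\Delta\|_F\le2\rho/\tau_1^2\le M_0R_N$. ∎

## 3 Proof of Theorem 3

Let $\epsilon=\frac1N\sum_i\|\delta_i\|_2$ and $L=\delta_{\max}+2\widehat x_{\max}$. For any vectors $a,b$ we have $\|ab'\|_{\max}\le\|a\|_2\|b\|_2$. Also $\|C_i\|_{\max}\le\operatorname{tr}(C_i)$, because $C_i\succeq0$. Applying these bounds to the terms of (4) gives
$$\bar\sigma_{de}\le L\epsilon+\upsilon. \tag{11}$$
Averaging (5) over $i$ gives $\epsilon\le\epsilon_0\xi\|\Delta\|_F+\zeta\epsilon$. By $\|\Delta\|_F\le MR_N$ and (11),
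$$\frac{1-\zeta}{\sqrt{n+s}}\,\epsilon\le M\epsilon_0\xi\,(r+\bar\sigma_{de})\le M\epsilon_0\xi\,(r+\upsilon+L\epsilon).$$
Move the term in $\epsilon$ to the left. The resulting coefficient is positive by hypothesis, and dividing by it gives (7). ∎

## 4 Remarks on the Hypotheses

The proofs above do not depend on this section.

**The $\mathcal O_p$ form.** In [1], high probability means a failure probability that is polynomially small in $n$, as in Theorem 2(b). Under (6) and $R_N\to0$, the statement $\|\Delta\|_F=\mathcal O_p(R_N)$ also holds when $n$ stays bounded. Indeed, $G_{jk}\Delta_{jk}\le\|E\|_{\max}|\Delta_{jk}|$ always holds on $S^c$. So (a) is valid without its first hypothesis if $\rho$ is replaced by $n(\|E\|_{\max}+\overline\eta)$. For bounded $n$ this quantity is $\mathcal O_p(R_N)$, since $\|F\|_{\max}=\mathcal O_p(N^{-1/2})$.

**The requirements in (6).** Take $\Sigma_0=I$, equal off-diagonal weights $\eta$, and the fully observed case $\Sigma_{de}=0$. Then $R_N=\sqrt n\,r$. Let $n\to\infty$.

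(i) *The size condition cannot be omitted.* Take $N=1$ and $\eta=c_1r$. With probability tending to one, some diagonal entry $(\Sigma_{em})_{jj}$ is at most $1/n$. By (3), $\omega^*_{jj}\ge1/\Sigma^*_{jj}=1/(\Sigma_{em})_{jj}\ge n$. Thus $\|\Delta\|_F\ge n-1$, whereas $R_N=\sqrt{n\log n}$.

(ii) *The constant in $\underline\eta$ cannot be arbitrary.* Take $\eta=r/2$. For fixed $n$, the variables $\sqrt NE_{jk}$ with $j<k$ converge jointly to independent standard normals as $N\to\infty$. A standard normal exceeds $\sqrt{\log n}$ with probability $n^{-1/2-o(1)}$. So if $N$ grows fast enough with $n$, then $R_N\to0$ and, with probability tending to one, at least $n^{5/4}$ entries satisfy $|E_{jk}|\ge r$. By (3), $\|G\|_F\ge n^{5/8}r/2$. A bound $\|\Delta\|_F\le MR_N$ would instead give $\|G\|_F=\|\Delta\Sigma^*\|_F\le2M\sqrt n\,r$ for large $n$, a contradiction.

**Dropping the identification $\widehat x_i=x_i$.** This identification is an idealization, since $C_i\ne0$. In the model of Section 2.1 with independent $\mathcal N(0,\Sigma_0)$ signals, independent noise and fixed $\Phi_i$, the $\widehat x_i$ are independent $\mathcal N(0,\Sigma_0-C_i)$ vectors. The bound on $\|F\|_{\max}$ used only an upper bound on the variances, so it still holds.

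With $\bar C=\frac1N\sum_iC_i$, we now have $E=F+(\Sigma_{de}-\bar C)$, and the proof of (11) gives $\|\Sigma_{de}-\bar C\|_{\max}\le L\epsilon$. Theorems 2 and 3 therefore hold in this model with $\bar\sigma_{de}$ replaced throughout by $\|\Sigma_{de}-\bar C\|_{\max}$ and $\upsilon$ replaced by $0$. The left side of (7) is then the average distance to the reconstructions that use the true model.
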